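# Spurious Local Minima in Frequency-Resolved Optical Gating with Few Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In frequency-resolved optical gating (FROG), a laser pulse is usually estimated by locally minimizing a trace misfit, and the same misfit is used to judge the estimate. We ask whether a local minimizer with a small misfit must be close to the pulse when only a few delays are recorded. For the smoothed amplitude loss of Pinilla, Bendory, Eldar and Arguello, the answer is no. For an open dense set of pulses and relative delay steps, the loss on a fine grid of $N$ points has $e^{cN}$ inequivalent spurious local minimizers below any prescribed trace error, all far from the pulse. This happens when the step is coprime to $N$, where the known sign ambiguities are absent. When the step divides $N$, a band constraint removes those ambiguities. We show that, for almost every bandlimited pulse and a wide enough band, it leaves spurious local minimizers indexed by sets of local minima of the folded pulse intensity, and we determine their asymptotic trace errors.

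## I. Introduction

Frequency-resolved optical gating characterizes an ultrashort pulse by recording the power spectrum of its product with delayed copies of itself [2]. Recovering the pulse from this data, the FROG trace, is a quartic phase retrieval problem. Almost every bandlimited pulse is determined by its trace up to trivial ambiguities, and four equally spaced delays suffice [3], [4]. Practical solvers are iterative, and their stagnation has been documented numerically [4]–[6].

The block stochastic gradient algorithm (BSGA) of [1] minimizes a smoothed amplitude loss and is aimed at incomplete traces, in which the delay step $L$ exceeds one. Its convergence theorem, stated for $L=1$, has two distinctive features. The neighborhood of the solution is defined by the trace error, and the limit is only claimed to be a critical point. This suggests a question about the incomplete traces for which the method was designed. *Must a local minimizer with small trace error be close to the pulse?*

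One obstruction is known. Pinilla [7] recently showed that certain sign patterns leave the trace unchanged when $L$ and the signal length $N$ have a common factor. The nontrivial patterns disappear if $L$ is coprime to $N$, or if the search is confined to a frequency band.

In this paper we prove that the answer remains negative in both of these cases. Along the graph that links samples one delay step apart, the loss behaves like the energy of a medium with two phases, the pulse and its negative. An interface between the phases, which we call a wall, costs very little. Its cost depends on its position, so it can be trapped. Choosing which traps to occupy gives exponentially many local minimizers. To our knowledge, these are the first proofs of spurious local minima for a FROG loss.

The closest landscape result concerns matrix completion. Yalçın et al. [8] obtain exponentially many spurious minima by perturbing specially chosen instances that have many exact solutions. Our pulses are generic and nowhere zero, and the walls must be trapped while the unknown phases of the data are free to move. Sign flips were used by Iwen, Merhi and Perlmutter [9] to prove instability of phase retrieval from local measurements. Our trapping arguments adapt two variational methods: constrained minimization between barriers, as in Mather [10], and the construction of local minimizers from a sharp-interface limit [11], due to Kohn and Sternberg [12].

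Section II formulates the problem. Section III treats coprime steps, and Section IV treats the band constraint. Section V concludes, and the appendices contain the main proofs.

We identify a vector in $\mathbb C^N$ with a function on the grid $N^{-1}\mathbb Z/\mathbb Z\subset\mathbb T:=\mathbb R/\mathbb Z$. For a function $f$ on the grid or on $\mathbb T$, $\tilde f[k]$ is the mean of $f(t)e^{-2\pi ikt}$. We write
$$\|f\|^2=\sum_k|\tilde f[k]|^2,\qquad \|f\|_A=\sum_k|\tilde f[k]|\ge\max|f|.$$
For tuples of functions, these sums also run over the components. For $f$ on $\mathbb T$ and $g=(\alpha,u)\in\mathbb R^2$, we set $f_g(t)=e^{i\alpha}f(t+u)$.

## II. Problem Formulation

Let $1\le L<N$, $\tau=L/N$ and $R=\lceil N/L\rceil$. Define
$$U_p(z)(t)=z(t)z(t+p\tau),\qquad p=0,\dots,R-1,$$
and $U=(U_p)_p$. The FROG trace of $z$ is $Z_z[p,k]=N^2|\widetilde{U_p(z)}[k]|^2$. For a true pulse $y\in\mathbb C^N$, the loss and the trace error of [1] are
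$$h(z,\mu)=\frac1{NR}\sum_{p,k}\Big(\sqrt{Z_z[p,k]+\mu^2}-\sqrt{Z_y[p,k]}\Big)^2,\qquad
\operatorname{dist}(y,z)=\frac{\|\sqrt{Z_z}-\sqrt{Z_y}\|_F}{\|\sqrt{Z_y}\|_F},$$
where $\mu\ge0$ is the smoothing parameter.

**Definition 1.** A local minimizer is *spurious* if it is not a global minimizer. Two vectors are *equivalent* if they are related by rotations $z\mapsto e^{i\alpha}z$, grid translations, the reflection $z\mapsto\overline{z(-\cdot)}$ and, for even $N$, multiplication by $(-1)^{Nt}$. The *pulse error* is
$$\operatorname{err}(y,z)=\min_w\|z-w\|/\|y\|,$$
where $w$ ranges over all vectors with $|\tilde w|=|\tilde y|$ or, for even $N$, $|\tilde w|=|\tilde y[\cdot+N/2]|$.

These vectors $w$ include every trivial ambiguity of $y$, including fractional translations. The additional ambiguities of incomplete traces are the following.

**Proposition 1** ([7])**.** *If $s$ takes values $\pm1$ and $s(t+\tau)=\chi s(t)$ with $\chi=\pm1$, then $sy$ and $y$ have the same trace.*

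Indeed, $U(sy)=U^\chi(y)$, where $U^\chi:=(\chi^pU_p)_p$.

We study a fixed pulse, observed at a bounded number of delays, on increasingly fine grids. Let $\mathcal P_B$ be the space of pulses
$$x(t)=\sum_{k=0}^{D}\xi_ke^{2\pi ikt},\qquad D=B-1\ge1.$$
The position of the band is immaterial, since modulating both $y$ and $z$ changes neither the loss nor the errors.

We use the following form of the loss, in the spirit of alternating projections. Put $\nu=\mu/N$ and $b_{p,k}=|\widetilde{U_p(y)}[k]|$. A *target* is a tuple $M=(M_p)_p$ with $|\tilde M_p[k]|\le b_{p,k}$. With $d_{p,k}=(b_{p,k}^2-|\tilde M_p[k]|^2)^{1/2}$, define
$$\mathcal F(z,M)=\|U(z)-M\|^2+\sum_{p,k}\big(d_{p,k}^2-2\nu d_{p,k}\big).$$
The number $(\sqrt{|v|^2+\nu^2}-b)^2$ is the squared distance from $(v,\nu)\in\mathbb C\times\mathbb R$ to the upper hemisphere of radius $b$. Hence
$$H(z):=\frac RN\,h(z,\mu)-NR\nu^2=\min_M\mathcal F(z,M).\tag{1}$$
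Comparing with the case $\nu=0$ gives, for every target,
$$\|b\|_2^2\operatorname{dist}(y,z)^2\le\|U(z)-M\|^2+\|d\|_2^2\le\mathcal F(z,M)+2\nu\|b\|_1.\tag{2}$$

## III. Local Minima for Coprime Steps

Suppose that $\gcd(L,N)=1$. The times $m\tau$, $m\in\mathbb Z_N$, then list the whole grid. We call $m$ a site. For a fixed target, $\mathcal F$ couples only sites at distance less than $R$ on this cycle.

If $\tau$ is close to a fraction $\tau_0=q/P$, the intensity $a=|x|^2$ is nearly $P$-periodic along the cycle, with a slowly moving offset $\theta$. The cost of a wall at offset $\theta$ is
$$\gamma(\theta)=\inf_\psi\sum_{m\in\mathbb Z}\sum_{p=0}^{R-1}a(\theta+m\tau_0)\,a(\theta+(m+p)\tau_0)\,|\psi_m\psi_{m+p}-1|^2.\tag{3}$$
The infimum is over *profiles*, meaning complex sequences equal to $-1$ for $m\ll0$ and to $1$ for $m\gg0$. In one tour of the cycle, $\theta$ passes through $|PL-qN|$ periods of $\gamma$. Each period can hold a wall.

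**Theorem 1.** *Let $q/P\in(0,1)$ be in lowest terms, with $2P\le B$. For almost every $x\in\mathcal P_B$ there are $c,C>0$ with the following property. Suppose that $\gcd(L,N)=1$ and*
$$2\le r:=|PL-qN|\le cN,\qquad 0\le\mu\le cN,\qquad\|y-x\|_A\le c.$$
*Then each nonconstant $\sigma\in\{\pm1\}^r$ gives a spurious local minimizer $z_\sigma$ of $h(\cdot,\mu)$ on $\mathbb C^N$, and:*

1. *$\operatorname{dist}(y,z_\sigma)^2\le C(K+\mu)/N$, where $K$ is the number of cyclic sign changes of $\sigma$;*
2. *$\operatorname{err}(y,z_\sigma)\ge c$ if each sign occurs at least $r/4$ times in $\sigma$;*
3. *an equivalence class contains $z_\sigma$ for at most $8r$ patterns $\sigma$.*

*Proof.* See Appendix A. ∎

For example, take $B\ge8$, $\mu=0$ and $N=4L-2$ with $L$ odd and large. The trace has four delays, and some local minimizer has trace error $O(N^{-1/2})$ but pulse error of order one.

Since $\max\sqrt{Z_y}$ is of order $N$, the theorem allows smoothing up to a fixed fraction of the peak amplitude. It also allows $y$ to have bandwidth $N/2$, or no bandlimit at all. This robustness makes the phenomenon generic. Let $\mathcal A$ be the Banach space of functions on $\mathbb T$ with $\|y\|_A<\infty$.

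**Corollary 1.** *For every $(y,\tau_*)$ in an open dense subset of $\mathcal A\times(0,1)$, there is $\beta>0$ with the following property. For each $\rho>0$ there is $c'>0$ such that, whenever*
$$\gcd(L,N)=1,\qquad N\ge1/c',\qquad |L/N-\tau_*|\le c',\qquad 0\le\mu\le c'N,$$
*the loss has at least $e^{c'N}$ inequivalent spurious local minimizers with $\operatorname{dist}\le\rho$ and $\operatorname{err}\ge\beta$.*

*Proof.* Take the union of the open sets
$$\{\|y-x\|_A<c\}\times\{\tau_*\in(0,1):0<|\tau_*-q/P|<c/(2P)\}$$
over all bands, fractions and pulses covered by Theorem 1. This union is dense: first approximate the step by $q/P$, and then approximate the pulse by an admissible $x$ with $B\ge2P$.

Sampling does not increase $\|\cdot\|_A$. For $L/N$ near $\tau_*$ we have $c_1N\le r\le cN$ with $c_1>0$. Split $\mathbb Z_r$ into $\lfloor r/\ell\rfloor$ intervals with lengths between $\ell$ and $2\ell$, and use the patterns that are constant on each interval. They have $K\le r/\ell$, so item 1 gives $\operatorname{dist}\le\rho$ if $\ell$ is large and $c'$ is small. By Chebyshev's inequality, at least half of these patterns satisfy the condition in item 2 once $N$ is large. Item 3 leaves at least $2^{\lfloor r/\ell\rfloor}/(16r)$ classes. ∎

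When $N$ is odd, parity alone produces a spurious minimizer at every relative step.

**Proposition 2.** *For almost every $x\in\mathcal P_B$ and every $\tau_0\in(0,1)$, there are $c,C>0$ with the following property. If $y=x$, $N\ge C$ is odd, $\gcd(L,N)=1$ and $|L/N-\tau_0|\le c$, then $h(\cdot,0)$ has a spurious local minimizer with $\operatorname{dist}^2\le C/N$ and $\operatorname{err}\ge c$.*

*Proof.* See Appendix A. ∎

## IV. Local Minima under a Band Constraint

Now let $N=RL$ with $R\ge2$ fixed, and take $y=x$ and $\mu=0$. We restrict the loss to the space $\mathcal B_\Omega$ of trigonometric polynomials with frequencies in $[-\Omega,\Omega]$, where $B\le\Omega\le(N-2)/4$. There is no aliasing, so $H$ can be computed on $\mathbb T$ and is invariant under all maps $z\mapsto z_g$. In this section, equivalence includes these maps.

The row $p=0$ forces every exact solution in $\mathcal B_\Omega$ to lie in $\mathcal P_B$. The constraint therefore removes the exact sign ambiguities. Which of them we can recover as local minimizers is governed by the *folded intensity*
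$$I(t)=\sum_{p=0}^{R-1}|x(t+p/R)|^2,\qquad t\in\mathbb R/R^{-1}\mathbb Z.$$

For a finite set $S\subset\mathbb R/R^{-1}\mathbb Z$ with $R|S|$ even, let $s_S:\mathbb T\to\{\pm1\}$ jump exactly at the points lying above $S$. Define the universal constant
$$\kappa=\inf_\psi\int_{\mathbb R}|\psi(v)^2-1|^2\,dv.$$
Here $\psi$ ranges over bounded continuous functions with $\psi(\pm\infty)=\pm1$ and spectrum in $[-1,1]$, measured in cycles per unit length. We show in Appendix B that $1/4\le\kappa<\infty$.

**Theorem 2.** *Let $B>R\ge2$. The following holds for almost every $x\in\mathcal P_B$. Let $S$ be any nonempty set of local minimizers of $I$ with $R|S|$ even. For all large $\Omega$, the restriction of $h(\cdot,0)$ to $\mathcal B_\Omega$ has a spurious local minimizer $z_\Omega$. As $\Omega\to\infty$,*
$$z_\Omega\to s_Sx\ \text{ in }L^2(\mathbb T),\qquad
\Omega\operatorname{dist}(x,z_\Omega)^2\to\kappa R\,\frac{\sum_{t\in S}I(t)^2}{\int_0^1I(t)^2\,dt}.$$
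*The pulse error stays bounded away from zero, and different sets $S$ give inequivalent minimizers.*

*Proof.* See Appendix B. ∎

For a random pulse, the number of such sets is exponential in $B/R$.

**Corollary 2.** *Let $B=RJ$ with $J\ge3$, and let the $\xi_k$ be independent standard complex Gaussians. With probability at least $1-e^{-J/288}$, there are at least $2^{J/4-1}-1$ inequivalent spurious local minimizers for all large $\Omega$.*

*Proof.* The samples $x(j/B)$ are independent and identically distributed. Hence so are the continuous random variables $I(j/B)$, $j\in\mathbb Z_J$. The number of these that are smaller than both neighbors has mean $J/3$, and changing one variable changes it by at most two. By the bounded differences inequality [13], it is at least $J/4$ with the stated probability.

Each such index gives a distinct local minimizer of $I$ between the neighboring sample points. Apply Theorem 2 to the nonempty subsets of even size. ∎

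## V. Conclusion

With few delays, local optimality and a small trace error do not certify a FROG reconstruction. Choosing a coprime step or imposing a wide band removes the exact sign ambiguities, but leaves local minimizers that fit the data almost perfectly.

The results are asymptotic, and their thresholds depend on the pulse and are not explicit. They do not cover complete traces or a search band fitted tightly to the pulse. They also do not estimate how often the stochastic iterations of BSGA reach these minimizers. In every minimizer constructed here, $z^2$ is close to the square of a rotated and translated pulse. The error thus lies mainly in the signs, which suggests adding a sign-repair step to local solvers.

## Appendix A: Proofs of Theorem 1 and Proposition 2

We use three lemmas, proved in Appendix C. The first says that the products $U(x)$ are locally rigid.

**Lemma 1.** *Almost every $x\in\mathcal P_B$ has no zero on $\mathbb T$, has $\xi_0\xi_1\ne0$, and has the following property. For every $R\ge2$ and $\tau\in(0,1)$ there are $\epsilon_0,C_0>0$ such that any tuple $M$ of trigonometric polynomials with*
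$$|\tilde M_0|=|\widetilde{x^2}|,\qquad M_p^2=M_0\,M_0(\cdot+p\tau)\ \text{ for all }p,\qquad\|M-U(x)\|\le\epsilon_0$$
*equals $U(x_g)$ for some $g$ with $|g|\le C_0\|M-U(x)\|$.*

We argue along sequences of problems, suppressing the index, in which
$$N\to\infty,\quad\tau\to\tau_0\in(0,1),\quad R\text{ is constant},\quad\nu\to0,\quad\|y-x\|_A\to0.\tag{4}$$

**Lemma 2.** *Let $x,\epsilon_0,C_0$ be as in Lemma 1 for the step $\tau_0$. Fix $0<\epsilon\le\epsilon_0$ and $\chi=\pm1$. Along (4), suppose that $\mathcal F(z,M)\le o(1)$ and $\|M-U^\chi(x_g)\|\le\epsilon$, where $g$ may vary.*

*(a) We have $\|U(z)-M\|\to0$. There are $g'$ with $|g'-g|\le C_0\epsilon$ and $\|M-U^\chi(x_{g'})\|_A\to0$.*

*(b) Suppose also that $\mathcal F(z',M')\ge\mathcal F(z,M)$ for all $z'$ near $z$ and all targets with $\|M'-M\|\le\epsilon/2$. Then eventually $z$ is a local minimizer of $H$, and $H(z)=\mathcal F(z,M)$.*

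**Lemma 3.** *Let $\tau_0=q/P$ be in lowest terms, with $2P\le B$. For almost every $x$, the function $\gamma$ is continuous, $1/P$-periodic and nonconstant. For each $\delta>0$ there are $\ell_0$ and finitely many profiles, equal to $-1$ for $m\le R$ and to $1$ for $m>\ell_0-R$, such that for every $\theta$ one of them attains (3) within $\delta$.*

### A. Proof of Theorem 1

It suffices to prove that the assertions hold eventually along every sequence with $r/N\to0$, $\nu\to0$ and $\|y-x\|_A\to0$, for arbitrary patterns $\sigma$. For item 2, it suffices to exclude $\operatorname{err}\to0$. Only finitely many values of $R$ occur, so we may assume (4). Write $z_m=z(m\tau)$ and $a_-=\min a>0$.

*1) The constrained problem.* Choose a maximizer $\theta_+$ and a minimizer $\theta_-$ of $\gamma$. Choose $\eta,\Delta>0$ such that
$$\gamma(\theta)\ge\gamma(\theta')+\Delta\quad\text{whenever }|\theta-\theta_+|\le5\eta,\ |\theta'-\theta_-|\le5\eta.\tag{5}$$
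Put $\theta_m=m(\tau-\tau_0)$, so that $m\tau\equiv\theta_m\pmod{1/P}$. As $m$ runs through $\mathbb Z_N$, $\theta_m$ goes once around the circle $\mathbb R/(r/P)\mathbb Z$, in steps tending to zero. Using distance on this circle, define the *barriers*
$$A_j(u,\eta)=\{m:|\theta_m+u-\theta_+-j/P|<\eta\},\qquad j\in\mathbb Z_r.$$

Fix $\epsilon\le\epsilon_0$ so small that $|g'-g|\le C_0\epsilon$ implies $|u'-u|\le\eta$ and $|x_{g'}/x_g-1|\le1/4$. Let $\mathcal K_\sigma$ consist of the pairs $(z,M)$, with $M$ a target, such that for some $g=(\alpha,u)$,
$$\|M-U(x_g)\|\le\epsilon,\qquad\sigma_j\operatorname{Re}\frac{z_m}{x_g(m\tau)}\ge0\quad\text{for all }j\text{ and }m\in A_j(u,\eta).\tag{6}$$
These conditions are periodic in $g$, and the barriers are defined by strict inequalities. Hence $\mathcal K_\sigma$ is closed. The targets form a compact set and $\mathcal F$ is coercive in $z$.

Let $s$ be a sign sequence that equals $\sigma_j$ on $A_j(0,\eta)$ and changes sign $K$ times. Eventually $(sy,U(y))\in\mathcal K_\sigma$. Thus $\mathcal F$ has a minimizer $(z,M)$ on $\mathcal K_\sigma$, and
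$$\mathcal F(z,M)\le\mathcal F(sy,U(y))\le CK/N\to0.$$
Set $z_\sigma=z$. Item 1 follows from (2).

Fix $g$ satisfying (6), take $g'=(\alpha',u')$ from Lemma 2(a), and put $\psi_m=z_m/x_{g'}(m\tau)$. Then
$$E:=N\|U(z)-M\|^2=\sum_{m,p}a_ma_{m+p}|\psi_m\psi_{m+p}-1-\omega_{m,p}|^2,\tag{7}$$
where $a_m=a(m\tau+u')$ and $\max|\omega_{m,p}|\to0$. With $M$ and $g$ held fixed, $\psi$ minimizes $E$ subject to the sign constraints in (6).

Write $A_j=A_j(u,\eta)$ and $A_j'=A_j(u,2\eta)$. By the choice of $\epsilon$, a value $\psi_m$ within $1/4$ of $\sigma_j$ is allowed on $A_j$, and a value within $1/4$ of $-\sigma_j$ is forbidden. Define the *wells* like the $A_j$, with $\theta_-$ in place of $\theta_+$. The wells alternate with the $A_j'$ around the cycle. The lengths of all these intervals, and of the gaps between them, tend to infinity.

*2) A uniform bound.* Suppose that $\Lambda=\max|\psi_m|\ge2$. Replace a largest entry by an allowed value $\pm1$. The affected terms of (7) sum to at least $a_-^2(\Lambda^2-2)^2$ before the change, and to at most $C\Lambda^2$ after it. Minimality gives $\Lambda\le C$.

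*3) Blocks and windows.* Fix a small $\delta\in(0,1/4)$ and take $\ell_0$ from Lemma 3. The constants $C$ below do not depend on $\delta$. A *block of sign $s$* is an interval of $\ell_0$ sites on which $|\psi_m-s|\le\delta$. We claim that, for some fixed $\ell$, eventually every interval of $\ell$ sites contains a block.

Such an interval eventually meets at most one barrier, so it can be overwritten by an allowed constant sign. The terms involving the interval then sum to at most $C+o(1)$, with $C$ independent of $\ell$. By minimality, the same bound held before the change. One of $\lfloor\ell/\ell_0\rfloor$ disjoint subintervals therefore has internal terms of total size at most $(C+1)/\lfloor\ell/\ell_0\rfloor$. For large $\ell$, its terms with $p=0$ force each entry close to $\pm1$, because
$$|v^2-1|\ge\min(|v-1|,|v+1|).\tag{8}$$
Its terms with $p=1$ force these signs to agree. This proves the claim.

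A *window* is an interval $V$ of at most $2\ell$ sites that begins and ends with two disjoint blocks. Starting from any block, we can proceed in either direction through successive windows, with consecutive windows sharing a block. Let $E(V)$ be the sum of the terms with both sites in $V$. We need three facts.

(i) If $\psi$ is not within $1/4$ of a single sign throughout $V$, then eventually $E(V)\ge e_0:=a_-^2/32$. Indeed, either (8) applies to an entry far from both signs, or two adjacent entries are near opposite signs.

(ii) If the end blocks have opposite signs, then $E(V)\ge\gamma(\theta_m+u')-C\delta-o(1)$ for $m\in V$. To see this, extend $\psi|_V$ by its end signs, which gives a profile up to overall sign. The added terms cost at most $C\delta$. Since $V$ has bounded length, its weights differ by $o(1)$ from those in (3).

(iii) Only $O(R^2)$ terms join a window or a block to its complement. Rounding its first and last $R$ entries to their signs changes these terms by at most $C\delta$.

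*4) Walls avoid the barriers.* We claim that eventually
$$|\psi_m-\sigma_j|\le1/4\qquad\text{for all }j\text{ and }m\in A_j'.\tag{9}$$
Suppose not. The barrier $A_j$ contains a block, necessarily of sign $\sigma_j$. Proceed from it through successive windows toward an offending site. Let $V$ be the first window containing a site with $|\psi_m-\sigma_j|>1/4$. Then $V$ meets $A_j'$, and its near block has sign $\sigma_j$.

If the far block also has sign $\sigma_j$, overwrite $V$ by $\sigma_j$. This respects the constraints. By (i) and (iii), it lowers $E$ by at least $e_0-C\delta-o(1)$.

If the far block has sign $-\sigma_j$, it lies beyond the end of $A_j$. Choose a block $V'$, of sign $s$, in the next well in the same direction. Make three changes:

- overwrite $V$ by $\sigma_j$;
- negate every entry strictly between $V$ and $V'$;
- overwrite $V'$ by a near-optimal profile from Lemma 3, signed so that it equals $-s$ at the near end and $s$ at the far end.

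No constrained site is negated or lies in $V'$, so the constraints still hold. Products of two negated entries are unchanged. The terms crossing the ends of $V$ and $V'$ change by at most $C\delta$, by (iii). By (ii) and (5), $E$ decreases by at least $\Delta-C\delta-o(1)$.

For small $\delta$, both cases contradict minimality. This proves (9).

*5) The minimizer is local and spurious.* We have $A_j(u',\eta)\subset A_j'$ and $\|M-U(x_{g'})\|\to0$. By (9), every pair with $z'$ near $z$ and $\|M'-M\|\le\epsilon/2$ satisfies (6) with $g'$ in place of $g$. Lemma 2(b) shows that $z$ is a local minimizer of $H$ and that $H(z)=\mathcal F(z,M)$.

Since $\sigma$ is nonconstant, two different gaps between consecutive barriers contain windows with opposite end signs. Negate $\psi$ on one of the two arcs between these windows, and overwrite each window by the constant sign that now matches both of its sides. By (i) and (iii), $E$ decreases by at least $2e_0-C\delta-o(1)>0$. By (1), $z$ is not a global minimizer.

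*6) Proof of item 2.* Suppose that $\operatorname{err}(y,z)\to0$. Since $\|y-x\|_A\to0$, there are bounded $w\in\mathcal P_B$ and $\chi=\pm1$ such that $z_m-\chi^mw(m\tau)\to0$ in mean square. Here we used that $L$ is odd when $N$ is even.

Then $w^2-x_{g'}^2\to0$ in mean, and hence coefficientwise. By compactness in $\mathcal P_B$, $w=\pm x_{g'}+o(1)$ uniformly. So $\psi_m$ is close to $\pm\chi^m$ in mean square.

However, the barriers have asymptotically equal lengths and cover a fraction $2P\eta+o(1)$ of the sites. By (9), $\psi_m$ is at distance at least one from $\pm\chi^m$ on a fraction at least $1/4-o(1)$ of these sites. This is a contradiction.

*7) Proof of item 3.* Rotating $z_\sigma$ by $\phi$ and translating it by $n\tau$ replaces $g'$ by $g'+(\phi,n\tau)$. It shifts the barrier labels by $nq$, because $\theta_m+n\tau=\theta_{m+n}+nq/P$.

Suppose that the result equals $z_{\sigma'}$. We then have two parameters $g_1,g_2$ for the same vector, and $\|x_{g_1}^2-x_{g_2}^2\|\to0$. The Fourier coefficients at $0$ and $1$ give $g_1-g_2\in\pi\mathbb Z\times\mathbb Z+o(1)$. Thus $x_{g_1}=\pm x_{g_2}+o(1)$, and the two families of barriers overlap after a cyclic relabeling. By (9), $\sigma'$ is a cyclic shift of $\pm\sigma$. This leaves at most $2r$ patterns.

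Rotations and translations form a subgroup of index at most four in the equivalence group, which gives the bound $8r$. ∎

### B. Proof of Proposition 2

Argue along (4), with $\nu=0$, $y=x$ and $\chi=-1$. Minimize $\mathcal F$ over the pairs satisfying $\|M-U^\chi(x_g)\|\le\epsilon_0$ for some $g$. The choice $M=U^\chi(x)$ and $z_m=(-1)^mx(m\tau)$, $0\le m<N$, shows that the minimum is at most $C/N$. Lemma 2(a) verifies the hypothesis of Lemma 2(b). Hence the minimizing $z$ is a local minimizer of $H$, and $\operatorname{dist}^2\le C/N$ by (2).

If $H(z)=0$, then $U(z)=M$. The sequence $\psi_m=z_m/x_{g'}(m\tau)$ would then satisfy $\psi_m^2\to1$ and $\psi_m\psi_{m+1}\to-1$ uniformly. This is impossible on a cycle of odd length, so $z$ is spurious.

If $\operatorname{err}\to0$, the first part of step 6 gives $\|z\mp x_{g'}\|\to0$. This contradicts $\|U_1(z)+U_1(x_{g'})\|\to0$. ∎

## Appendix B: Proof of Theorem 2

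Let $x$ satisfy Lemma 1. Since $B>R$, the coefficient $\tilde I[R]=R\sum_k\xi_{k+R}\bar\xi_k$ is nonzero for almost every $x$. Then $I$ is a positive nonconstant trigonometric polynomial, so its local minima are strict. Put $\chi=(-1)^{|S|}$, and note that $\chi^R=1$ and $\|b\|_2^2=R^{-1}\int_0^1I^2$.

*1) The constant $\kappa$.* A suitably normalized primitive $\psi_0$ of a Schwartz function with spectrum in $[-1,1]$ shows that $\kappa<\infty$.

If $\psi$ is admissible and has finite energy, then $f=\psi^2-1$ has spectrum in $[-2,2]$, so $\sup|f|^2\le4\int|f|^2$. At a zero of $\operatorname{Re}\psi$ we have $|f|\ge1$. Hence $\kappa\ge1/4$.

Also, $\psi-\psi_0\in L^2$ by (8). We can approximate this difference in $L^2$, and therefore uniformly, by Schwartz functions with spectrum in $[-1,1]$. So the infimum is unchanged if $\psi'$ is required to be Schwartz.

*2) Upper bound.* Take such a $\psi$. Let $t_j\in\mathbb R$ be the jumps of the periodic function $s_S$, of sizes $2\varsigma_j$. With $\Omega'=\Omega-D$, put
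$$\psi_\Omega(t)=s_S(t)+\sum_j\varsigma_j\,(\psi-\operatorname{sgn})\big(\Omega'(t-t_j)\big).$$
The jumps cancel, and differentiation shows that $\psi_\Omega\in\mathcal B_{\Omega'}$. Moreover, $\psi_\Omega(t+1/R)=\chi\psi_\Omega(t)$. Thus $\psi_\Omega x\in\mathcal B_\Omega$ converges to $s_Sx$ in $L^2$, and $U(\psi_\Omega x)=\psi_\Omega^2\,U^\chi(x)$. Using the target $U^\chi(x)$ and the rapid decay of $\psi-\operatorname{sgn}$, we get
$$\Omega H(\psi_\Omega x)\le\Omega\int_0^{1/R}I^2|\psi_\Omega^2-1|^2\,dt\longrightarrow\sum_{t\in S}I(t)^2\int_{\mathbb R}|\psi^2-1|^2.$$

Fix a small $\delta>0$. Let $z_\Omega$ minimize $H$ on the compact set
$$\{z\in\mathcal B_\Omega:\min_g\|z_g-s_Sx\|\le\delta\}.\tag{10}$$
The construction above gives
$$\limsup\Omega H(z_\Omega)\le\kappa\sum_{t\in S}I(t)^2.\tag{11}$$

*3) Normalization.* By invariance, assume that $\|z_\Omega-s_Sx\|\le\delta$. Choose a target with $|\tilde M|=b$ and $H(z_\Omega)=\|U(z_\Omega)-M\|^2$. Its frequencies lie in $[0,2D]$. Since $U(s_Sx)=U^\chi(x)$, Cauchy–Schwarz applied to these finitely many coefficients gives $\|M-U^\chi(x)\|\le C\delta$ eventually.

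Apply Lemma 2(a), and undo the resulting rotation and translation, which have size $O(\delta)$. We may then assume
$$\|M-U^\chi(x)\|_A\to0,\qquad\|z_\Omega-s_Sx\|\le\delta',\tag{12}$$
where $\delta'\to0$ as $\delta\to0$.

*4) Compactness.* Start with any subsequence, and put $f_\Omega=z_\Omega^2-M_0$. By (11),
$$\max|f_\Omega|\le\sqrt{4\Omega+1}\,\|f_\Omega\|\le C.$$
So $z_\Omega$ is bounded, and Bernstein's inequality gives $|z_\Omega'|,|f_\Omega'|\le C\Omega$. Each point with $|f_\Omega|\ge a_-/4$ is therefore the center of an interval of length $c/\Omega$ on which $|f_\Omega|\ge a_-/8$. By (11), all such points are covered by boundedly many intervals of length $1/\Omega$.

After passing to a subsequence, group these intervals into finitely many clusters. Each cluster has diameter $O(1/\Omega)$ and a convergent center. The distances between different centers, multiplied by $\Omega$, tend to infinity.

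Between clusters, (8) shows that $z_\Omega/x$ is within $1/2$ of a constant sign, and that its distance from that sign tends to zero in $L^2$. Along a further subsequence, $z_\Omega\to sx$ in $L^2$, where $s$ is a sign function with finitely many jumps. The row $p=1$ gives $s(t+1/R)=\chi s(t)$. Let $S'$ be the jump set of $s$ modulo $1/R$.

*5) Lower bound.* Choose $t_0$ that is not a jump of $s$. With subscripts taken modulo $R$,
$$H(z_\Omega)=\int_{t_0}^{t_0+1/R}\sum_{p,p'=0}^{R-1}\Big|z_\Omega\big(t+\tfrac pR\big)z_\Omega\big(t+\tfrac{p'}R\big)-M_{p'-p}\big(t+\tfrac pR\big)\Big|^2dt.\tag{13}$$

For each jump $t_*$ in this interval, some cluster with center $t_\Omega\to t_*$ has opposite signs on its two sides. By the Arzelà–Ascoli theorem, the vectors
$$\big(z_\Omega(t_\Omega+p/R+v/\Omega)\big)_{p=0}^{R-1}$$
converge locally uniformly in $v$, along a subsequence. The limit $\zeta(v)$ is bounded and Lipschitz, with spectrum in $[-1,1]$.

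Put $w=(\chi^px(t_*+p/R))_p$, so that $\|w\|_2^2=I(t_*)$. By (12), the rescaled integrand in (13) converges to
$$G(v)=\|\zeta(v)\zeta(v)^T-ww^T\|_F^2.$$
By (11) and Fatou's lemma, $G$ is integrable. It is also Lipschitz, so it tends to zero at infinity. Hence $\zeta$ tends to $w$ or $-w$ at each end. The component $p=0$ shows that the two signs are opposite.

Therefore $\psi=w^H\zeta/\|w\|_2^2$ is, up to sign, admissible in the definition of $\kappa$. Projecting onto $ww^T$ gives $G\ge I(t_*)^2|\psi^2-1|^2$. Different jumps use disjoint parts of (13), so
$$\liminf\Omega H(z_\Omega)\ge\kappa\sum_{t\in S'}I(t)^2.\tag{14}$$

*6) Conclusion.* Choose disjoint arcs centered at the points of $S$, each with its center as the unique minimizer of $I$ on that arc. If $\delta$ was chosen small enough, (12) forces $s$ to jump in every arc. Otherwise $s$ would differ from $s_S$ on half of an arc. Thus
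$$\sum_{t\in S'}I(t)^2\ge\sum_{t\in S}I(t)^2,$$
with equality only if $S'=S$. By (11) and (14), equality holds, and then (12) gives $s=s_S$.

The starting subsequence was arbitrary, so both limits in the theorem follow. In particular, $z_\Omega$ is eventually interior to (10), and is a local minimizer. It is spurious because $H(z_\Omega)>0=H(x)$. Its pulse error stays bounded below because $s_Sx$ is discontinuous and hence is not a trigonometric polynomial.

Finally, suppose that two sets give equivalent minimizers for infinitely many $\Omega$. The half-band modulation leaves $\mathcal B_\Omega$, so their limits are related by a map $f\mapsto f_g$, possibly combined with reflection. Squaring shows that this transformation sends $x$ to $\pm x$. Reflection is excluded when $\xi_0\xi_2/\xi_1^2\notin\mathbb R$, which holds almost everywhere. The remaining case gives $g\in\pi\mathbb Z\times\mathbb Z$, so the two sets coincide. ∎

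## Appendix C: Proofs of the Lemmas

### A. Proof of Lemma 1

We first show that the map $\Psi(\xi)=(|(\xi*\xi)_k|^2)_{k=0}^{2D}$ has real rank $2D$ almost everywhere. Rotations and translations bound the rank above by $2D$.

The rank equals the complex rank of the differential of
$$(\xi,\xi')\mapsto\big((\xi*\xi)_k(\xi'*\xi')_k\big)_k$$
at $\xi'=\bar\xi$. A nonzero polynomial in $(\xi,\xi')$ is nonzero almost everywhere on $\xi'=\bar\xi$. It therefore suffices to find one pair at which the rank is at least $2D$. Where no coefficient vanishes, dividing each row by its value shows that the rank is $\dim(T_\xi+T_{\xi'})$, where
$$T_\xi=\Big\{\big((\xi*v)_k/(\xi*\xi)_k\big)_k:v\in\mathbb C^{D+1}\Big\}.$$
Each such space has dimension $D+1$.

Take $\xi=(1,\varepsilon,\dots,\varepsilon,1)$ and $v_k=2\phi_k\xi_k$. As $\varepsilon\to0$, the entries with indices $k$ and $D+k$ tend to $\phi_0+\phi_k$ and $\phi_D+\phi_k$, respectively. So $T_\xi$ tends to
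$$T_0=\{\lambda:\lambda_{D+k}-\lambda_k\text{ is independent of }k=0,\dots,D\}.$$

Take $\xi'=(1,\dots,1)$. For the element $\lambda\in T_{\xi'}$ given by $v$, the entry $\lambda_k$ is the mean of $v_0,\dots,v_k$, and $\lambda_{D+k}$ is the mean of $v_k,\dots,v_D$. Both $v_k=1$ and $v_k=k$ give elements of $T_0$. After subtracting a combination of these, any element of $T_0\cap T_{\xi'}$ has $\lambda_{D+k}=\lambda_k$ and $\sum_k v_k=0$. The partial sums $s_k=v_0+\dots+v_k$ then satisfy
$$\frac{s_k}{k+1}=-\frac{s_{k-1}}{D-k+1},\qquad s_{-1}=0,$$
so $v=0$. Hence $\dim(T_0+T_{\xi'})=2D$, and the rank is at least $2D$ for small $\varepsilon>0$.

Now write $x(t)=X(e^{2\pi it})$. For almost every $x$, the rank statement holds, $\xi_0\xi_1\xi_D\ne0$, and the roots of $X$ have pairwise distinct moduli different from one. Near such an $x$, the level set of $\Psi$ lies in a two-dimensional manifold. The immersion $g\mapsto x_g$ maps into this level set, so it covers the level set near $x$.

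Let $M$ be as in the lemma, with $\epsilon_0$ small. Then $M_0(t)=Q(e^{2\pi it})$ for a polynomial $Q$ of degree $2D$ close to $X^2$. The roots of $Q$ lie in small discs around the roots of $X$. These discs are disjoint from all their rotations by $e^{-2\pi i\tau}$, because the moduli are distinct and $\tau\notin\mathbb Z$.

The identity for $p=1$ says that $Q(\zeta)Q(e^{2\pi i\tau}\zeta)$ is the square of a Laurent polynomial. Its two factors have no common root, so every root of $Q$ has even multiplicity. Thus $M_0=w^2$ with $w\in\mathcal P_B$ close to $x$. The identities give $M_p=\pm U_p(w)$, and closeness to $U_p(x)$ selects the plus sign.

The pulse $w$ lies in the level set of $\Psi$, so $w=x_g$ with $g$ small. The coefficients of $x_g^2$ at $0$ and $1$ are those of $x^2$ multiplied by $e^{2i\alpha}$ and $e^{2i\alpha+2\pi iu}$. This gives the bound on $|g|$. ∎

### B. Proof of Lemma 2

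(a) We have $\|U(y)-U(x)\|_A\to0$. So $\|b\|_1$ is bounded, and the part of $M$ outside the frequencies $0,\dots,2D$ tends to zero in $\|\cdot\|_A$. By (2), $\|U(z)-M\|\to0$ and $\|d\|_2\to0$.

Any subsequence has a further subsequence along which $g$ converges to some $g_*$ modulo its periods, and the remaining coefficients of $M$ converge. Let $M^*$ be the limit. Its Fourier magnitudes are those of $U(x)$ at the step $\tau_0$.

Since $U_p(z)^2=U_0(z)\,U_0(z)(\cdot+p\tau)$, Cauchy–Schwarz shows that $M_p^2-M_0M_0(\cdot+p\tau)$ tends to zero in mean, and hence coefficientwise. So $M^*$ satisfies the identities in Lemma 1. Those hypotheses are invariant under rotation and translation. Therefore
$$M^*=U^\chi(x_{g_*+g_0}),\qquad|g_0|\le C_0\epsilon.$$
Choosing $g'$ to minimize $\|M-U^\chi(x_{g'})\|_A$ over $|g'-g|\le C_0\epsilon$ proves (a) along the full sequence.

(b) Shrink the neighborhood of $z$ so that $\|U(z')-U(z)\|\le\epsilon/4$. If some target has $\mathcal F(z',M')<\mathcal F(z,M)$, then (2) gives $\|U(z')-M'\|=o(1)$. Eventually $\|M'-M\|\le\epsilon/2$, contrary to the hypothesis. Hence
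$$H(z')\ge\mathcal F(z,M)\ge H(z)$$
throughout the neighborhood, including at $z'=z$. ∎

### C. Proof of Lemma 3

The function $\gamma$ has periods $1$ and $q/P$, and hence period $1/P$. When $x$ has no zero, the ratios of the weights in (3) at nearby offsets are uniformly close to one. So $\gamma$ is continuous, and a near-optimal profile remains near-optimal at nearby offsets. Compactness gives a finite family of profiles. Shifting them by multiples of $P$ puts them in the stated form.

Every profile has an index with $\operatorname{Re}\psi_m<0\le\operatorname{Re}\psi_{m+1}$. By (8), at least one of
$$|\psi_m^2-1|,\qquad|\psi_{m+1}^2-1|,\qquad|\psi_m\psi_{m+1}-1|$$
is at least $1/2$. Hence (3) is positive whenever its weights are positive.

The number $\gamma(0)$ depends only on the $P$ values $x(j/P)$, and $\gamma(1/(2P))$ depends only on the $P$ values $x((j+\frac12)/P)$. Both depend continuously on these values when they are nonzero. Since $B\ge2P$, the $2P$ values extend to a system of linear coordinates on $\mathcal P_B$.

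Multiplying the first $P$ coordinates by $\lambda>0$ multiplies $\gamma(0)$ by $\lambda^4$ and leaves $\gamma(1/(2P))$ unchanged. The two numbers thus agree for at most one $\lambda$. By Fubini's theorem in polar coordinates, they differ for almost every $x$. ∎
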